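# What Demonstrations Are Worth in Reinforcement Learning: Predictability Matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can offline data reduce the regret of a reinforcement learning agent that does not know the dynamics? We answer in terms of the probability $q(s,a)$, given the data, that an optimal trajectory passes through $(s,a)$. For every prior over episodic MDPs and every way of generating the data, a parameter-free form of Thompson sampling has Bayesian regret
$$\tilde O\Big(H^2\sum \min\{Tq(s,a),\sqrt{Tq(s,a)}\}\Big)$$
over $T$ episodes of length $H$. The sum omits the most likely action of each state, and the numbers of states and actions enter only through a logarithm. For every $q$, there is a prior under which every algorithm has regret at least a constant times this sum. The proof is an information-theoretic analysis whose learning target is a single unseen demonstration. We deduce a prior-free guarantee for an arbitrary pretrained predictor. We also determine, up to horizon and logarithmic factors, the worst-case regret given $N$ demonstrations from an imperfect expert.

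## 1 Introduction

Agents are often pretrained to predict what an expert would do and then improved by trial and error. The first stage is judged by predictive accuracy and the second by regret. We would like to know the exchange rate between the two.

Hao et al. (2023a) studied this question for multi-armed bandits. They showed that Thompson sampling (TS), conditioned on demonstrations, pays mainly for a small set of arms that is likely to contain the best one. They named Markov decision processes (MDPs) and general expert models as next steps.

MDPs bring a new difficulty. Demonstrations can say a great deal about which actions to take while saying little about the dynamics, yet standard regret analyses charge for learning the dynamics or the values. This paper gives an analysis that charges only for what is still unknown about the expert's behavior.

**Contributions.**

(i) We bound the regret of an informed TS algorithm in terms of the predictive distribution $q$ of the optimal trajectory (Theorem 4.6). The prior, the dynamics and the offline data are unrestricted. A lower bound matches it for *every* $q$, up to $H^2$ and one logarithm (Theorem 4.7).

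(ii) We show that one unseen demonstration is a sufficient learning target for reinforcement learning (RL). This extends the information-ratio analysis of Russo and Van Roy (2016) to MDPs with a target whose entropy is logarithmic in the number of states (Remark 4.5). It also extends the informative-set bound of Hao et al. (2023a), with the optimal worst-case dependence on the horizon (Theorem 4.8).

(iii) We remove the assumption of a correct prior (Theorem 5.1), and we determine how regret depends on the number of demonstrations and the expert's competence (Theorem 6.1).

**Related Work.** The closest result is that of Hao et al. (2023b). For posterior sampling (PSRL; Osband et al., 2013) with $S$ states and $A$ actions, they prove regret $\tilde O(\sqrt{\varepsilon H^4S^2AT})$. Here $\varepsilon$ is the probability that the first sampled policy differs from the optimal one, so a single uncertain state removes the gain. Goo and Hong (2026) prove $\tilde O(\sqrt{H^3SAT}+H^2S^2A)$ for PSRL under arbitrary priors. The minimax rate is $\tilde\Theta(\min\{HT,\sqrt{H^3SAT}\})$ (Domingues et al., 2021; Zhang et al., 2024). These worst-case bounds do not improve with an informative prior. Work on hybrid RL measures offline data by coverage instead (Xie et al., 2021; Huang et al., 2025).

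The policy we analyze is due to Tarbouriech et al. (2023). Their regret bounds do not depend on $q$. They assume independent reward priors, and transitions that are known or independently Dirichlet.

For bandits, sums of square roots of prior weights are familiar from the Pareto regret frontier (Lattimore, 2015) and from Tsallis potentials (Lattimore and Szepesvári, 2019). See also Liu and Li (2016) and Balazadeh et al. (2024). Two ingredients of our proof have precedents. Bubeck and Sellke (2020) account for information one coordinate at a time, and Xu et al. (2021) use multi-step returns through states whose best action is known.

## 2 Problem Setting

The state space $\mathcal S$ is a disjoint union of layers $\mathcal S_1,\dots,\mathcal S_H$ of size $S$, followed by one terminal state. There are $A\ge2$ actions, and $\mathcal X$ is the set of the $HSA$ state-action pairs. An environment $M$ specifies an initial distribution and, for each pair $x$, the law $P_M(x)$ of an *outcome*, which is a reward together with a state of the next layer. Rewards are binary. This loses nothing, since a reward in $[0,1]$ can be rounded at random.

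For a Markov policy $\pi$, let $V_M(\pi)$ be its expected return and $\rho^\pi_M(x)$ the probability that it visits $x$. For functions on pairs we write $\rho(s)=\sum_a\rho(s,a)$ and $\rho(\mathcal U)=\sum_{x\in\mathcal U}\rho(x)$.

The environment $M$, a *target* Markov policy $\pi^*$ and an offline dataset $\mathcal D_0$ have an arbitrary joint law, known to the agent. Usually $\pi^*$ is optimal for $M$, but our upper bounds do not require this. The agent interacts with $M$ for $T$ episodes, and each visit to $x$ yields a fresh draw from $P_M(x)$. Let $\mathcal D_t$ consist of $\mathcal D_0$ and the first $t-1$ episodes, and write $\mathbb P_t,\mathbb E_t$ for conditioning on it. With $R_{t,h}$ denoting the rewards, the Bayesian regret is
$$\mathfrak{BR}_T=\mathbb E\Big[T\,V_M(\pi^*)-\sum_{t=1}^T\sum_{h=1}^H R_{t,h}\Big].$$
Throughout, $L=\log(2HSAT)$, and $c,C$ denote positive universal constants.

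### 2.1 Predictability

Imagine one more trajectory $(s^*_h,a^*_h)_{h\le H}$ of $\pi^*$ in $M$, which the agent never sees. Its *predictive occupancy* is
$$q_t(x)=\mathbb E_t\big[\rho_M^{\pi^*}(x)\big].$$
We write $q=q_1$ for the prediction made from offline data alone. Let $\psi_k(z)=\min\{z,\sqrt{kz}\}$ and $\psi=\psi_1$.

**Definition 2.1.** Let $\pi_0(s)\in\arg\max_a q(s,a)$ be the *default* action at $s$. The *residual complexity* of $q$ is
$$\Psi_T(q)=\sum_{s\in\mathcal S}\ \sum_{a\ne\pi_0(s)}\psi\big(Tq(s,a)\big).$$

Each term is the cheaper of two options. Ignoring a non-default action costs $Tq(s,a)$, and testing it costs $\sqrt{Tq(s,a)}$. A state whose action can be predicted contributes nothing, however little is known about its dynamics.

**Remark 2.2.** Let $\varepsilon=\sum_s\sum_{a\neq\pi_0(s)}q(s,a)$ be the expected number of mispredicted actions on the unseen trajectory. By Cauchy–Schwarz, $\Psi_T(q)\le\psi_{HSA}(T\varepsilon)$. Since $1-\max_a p(a)$ is at most the Shannon entropy $\mathbb H(p)$,
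$$\mathbb E[\varepsilon]\le\sum_h\mathbb H(a^*_h\mid s^*_h,\mathcal D_0).$$
The right side is the Bayes log-loss of predicting the target's actions from its states.

## 3 Informed Occupancy Matching

The algorithm, *informed occupancy matching* (iOM), has two steps in each episode $t$.

1. Condition on $\mathcal D_t$ to obtain $q_t$.
2. At each state $s$, draw an action from
$$\pi_t(a\mid s)=q_t(s,a)/q_t(s).\tag{1}$$
If $q_t(s)=0$, use any fixed action.

For a bandit this is the informed TS algorithm of Hao et al. (2023a). In an MDP it is the state-action optimality policy of Tarbouriech et al. (2023), started from the informed prior. It has no tuning parameters and does not use $T$.

**Remark 3.1.** When $q_t(s)>0$, rejection sampling implements (1) exactly. Draw $(M,\pi^*)$ from the posterior and simulate a trajectory. Repeat until the trajectory passes through $s$, and copy its action there. We make no claim of computational efficiency.

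## 4 An Information-Theoretic Analysis

### 4.1 Why Existing Approaches Fall Short

Information-theoretic bounds multiply an information ratio by the entropy of a learning target. In MDPs the target has been the environment or a quantization of it (Hao and Lattimore, 2022; Moradipari et al., 2023). The entropy of such a target can remain large even when the optimal policy is known.

The usual algorithm is also unsuitable, because PSRL can ignore what is known about the target's behavior.

**Example 4.1.** Let $H=A=2$ and let $S$ be even. At the first step, both actions pay nothing and lead to a uniform state of an unknown, uniformly random half $B\subset\mathcal S_2$. At the second step, action 1 pays $\mathbf 1\{s\in B\}$ and action 2 pays $\mathbf 1\{s\notin B\}$. With ties broken toward action 1, an optimal trajectory always plays action 1. So $\Psi_T(q)=0$, and iOM has no regret.

PSRL samples a half $B'$ containing the states seen so far and plays action 2 outside it. While $t\le S/4$, the next state is new with probability at least $1/2$, and it then lies outside $B'$ with probability at least $1/2$. PSRL therefore has regret at least $T/4$ for all $T\le S/4$.

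### 4.2 An Exchange Inequality

Suppose the agent and the unseen trajectory both visit $x$. They draw their outcomes from the same kernel, so the joint law of the two outcomes is symmetric. If the agent's episode carried no information about the unseen trajectory, this law would also be a product. A symmetric product has equal factors. Hence any difference between what the two can expect at $x$ produces information.

To make this quantitative, define for distributions on a finite set
$$\delta(\alpha,\alpha')^2=1-\Big(\sum_y\sqrt{\alpha(y)\alpha'(y)}\Big)^2 .$$
By Cauchy–Schwarz, $\mathrm{TV}(\alpha,\alpha')\le\delta(\alpha,\alpha')\le 1$.

**Lemma 4.2.** Let $(\mathcal F_t)$ be a filtration, with conditional probabilities $\mathbb P_t$. Let $\mathcal E$ be an event and $W$ a random element of a finite set $\mathcal W$. For each $t$, let $\phi_t$ be an $\mathcal F_t$-measurable map from $\mathcal W$ to a finite set $\mathcal Y$. Let the event $F_t$ and the variable $Y_t\in\mathcal Y$ be $\mathcal F_{t+1}$-measurable. Assume that
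$$J_t(y,y')=\mathbb P_t\big(\mathcal E,\ \phi_t(W)=y,\ F_t,\ Y_t=y'\big)$$
is symmetric in $(y,y')$.

Put $p_t=\mathbb P_t(\mathcal E)$ and $f_t=\mathbb P_t(F_t)$. Let $\delta_t$ be the distance $\delta$ between $\mathbb P_t(\phi_t(W)\in\cdot\mid\mathcal E)$ and $\mathbb P_t(Y_t\in\cdot\mid F_t)$, with $\delta_t=0$ if $p_tf_t=0$. Then, writing $\mu_t(w)=\mathbb P_t(\mathcal E,W=w)$,
$$p_tf_t\delta_t^2\le 2I_t,\qquad I_t:=\mathbb E_t\sum_w\mu_{t+1}(w)\log\frac{\mu_{t+1}(w)}{\mu_t(w)}.\tag{2}$$
Moreover, for every $n\ge1$,
$$\mathbb E\sum_{t=1}^T\mathbf 1\{p_t>1/n\}\,f_t\delta_t^2\le4\lceil\log_2 n\rceil\log(e|\mathcal W|n).\tag{3}$$

The proof is in Appendix A. Estimating a distribution on $\mathcal W$ takes on the order of $|\mathcal W|$ samples, whereas (3) costs only $\log|\mathcal W|$. This is why the analysis never has to pay for learning the dynamics.

### 4.3 A Regret Decomposition

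Applying Lemma 4.2 to every pair would still charge for default actions. We avoid this by passing through the states where the agent almost always takes the default.

**Definition 4.3.** Fix an episode $t$ and any $\mathcal D_t$-measurable set of states at which $\pi_t(\pi_0(s)\mid s)\ge1-\frac1{2H}$. Call these states *settled* and the others *contested*. A *segment* from a pair $x$ is the sequence of outcomes obtained by playing $x$ and then following $\pi_0$ until arrival at a contested or terminal state. Its law in $M$ is $K_M(x)$.

For $x=(s,a)$, write $x^0=(s,\pi_0(s))$. Let
$$d_t(x)=\mathbb E_t[\rho^{\pi_t}_M(x)],\qquad m_t(x)=\min\{q_t(x),d_t(x)\},$$
$$\delta_t(x,x')=\delta\left(\frac{\mathbb E_t[\rho^{\pi^*}_M(x)K_M(x')]}{q_t(x)},\ \frac{\mathbb E_t[\rho^{\pi_t}_M(x')K_M(x')]}{d_t(x')}\right),$$
with $\delta_t(x,x')=0$ if a denominator vanishes. This compares two predictions of a segment from $x'$. The first is conditioned on the target visiting $x$, and the second on the agent visiting $x'$.

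**Lemma 4.4.** For iOM,
$$\begin{aligned}\mathbb E_t[V_M(\pi^*)-V_M(\pi_t)]\le{}&4H\sum_{x=(s,a):\ s\text{ contested}}m_t(x)\,\delta_t(x,x)\\&+4H\sum_{x=(s,a):\ s\text{ settled},\ x\ne x^0}m_t(x)\big(\delta_t(x,x)+\delta_t(x,x^0)\big).\end{aligned}$$

The proof is in Appendix B. It constructs a potential that exactly cancels the difference between $q_t$ and $d_t$, leaving only their overlap $m_t$.

**Remark 4.5 (information ratio).** Take no state to be settled, so that segments are single outcomes. Let $Z_h^*$ be the pair and outcome at step $h$ of the unseen trajectory. Apply (2) with $\mathcal E$ the event that this trajectory visits $x$, $W$ its outcome at that step, and $F_t$ the event that the agent visits $x$. Summed over a layer, the terms $I_t$ give the mutual information between $Z_h^*$ and episode $t$. Since $m_t\le\sqrt{q_td_t}$, Cauchy–Schwarz gives
$$\big(\mathbb E_t[V_M(\pi^*)-V_M(\pi_t)]\big)_+^2\le32H^3SA\sum_h\mathbb I_t(Z^*_h;\text{episode }t).$$
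Each target $Z_h^*$ has entropy at most $\log(2S^2A)$.

### 4.4 Prior-Dependent Regret Bounds

The two lemmas yield our main result, proved in Appendix C.

**Theorem 4.6.** For every joint law of $(M,\pi^*,\mathcal D_0)$ and every $T\ge1$, iOM satisfies
$$\mathfrak{BR}_T\le CH^2L\ \mathbb E\big[\Psi_T(q)\big].$$

There is no additive term, so the bound vanishes when the target's actions can be predicted. Because $S$ appears only in $L$, the state may be taken to be the whole history of the episode. The theorem therefore also covers partially observed environments with finitely many observations.

The dependence on $q$ cannot be improved for any $q$.

**Theorem 4.7.** Let $q$ be any function on $\mathcal X$ that is a probability distribution on each layer, and let $T\ge1$. There is a prior over environments with a unique optimal policy $\pi^*$ such that $\mathbb E[\rho^{\pi^*}_M]=q$ and, with no further offline data, every algorithm has
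$$\mathfrak{BR}_T\ge\Psi_T(q)/65 .$$

The proof is in Appendix D. Thus, among informed priors with predictive occupancy $q$, the largest Bayes-optimal regret lies between $\Psi_T(q)/65$ and $CH^2L\,\Psi_T(q)$. One algorithm attains the upper bound for all $q$ and $T$ at once.

If we allow a charge for default actions, the dependence on the horizon improves.

**Theorem 4.8.** For every $\mathcal D_0$-measurable set $\mathcal U\subseteq\mathcal X$, iOM satisfies
$$\mathfrak{BR}_T\le CHL\sqrt{T\,\mathbb E|\mathcal U|}+HT\,\mathbb E[q(\mathcal X\setminus\mathcal U)].$$

The proof is in Appendix E. This is the MDP counterpart of the informative-set theorem of Hao et al. (2023a). Taking $\mathcal U=\mathcal X$ gives $CL\sqrt{H^3SAT}$ for every prior and every $T$, with no burn-in term. So iOM is also minimax optimal up to one logarithm.

## 5 Removing the Prior

A pretrained model supplies a prediction $\hat q$ that need not come from any correct posterior. The guarantee extends to this case.

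**Theorem 5.1.** Fix $T$, a deterministic policy $\pi_0$ and any $\hat q:\mathcal X\to[0,1]$. There is an algorithm such that, for every environment $M$ and every Markov policy $\pi$,
$$T\,V_M(\pi)-\mathbb E_M\sum_{t,h}R_{t,h}\le CH^2L\sum_{x\ne x^0}\left(\psi(T\hat q(x))+\frac{T\rho^\pi_M(x)}{\max\{1,\sqrt{T\hat q(x)}\}}\right).$$

The first term pays for exploring what the predictor considers plausible. The second is a prediction loss, evaluated on the trajectories of the comparator. This is an MDP analogue of the unbalanced bandit bounds of Lattimore (2015). The proof, in Appendix F, uses minimax duality and is not constructive.

## 6 Role of Competence

We now adopt the expert model of Hao et al. (2023a), in the MDP form given by Hao et al. (2023b). The expert has deliberateness $\beta>0$ and knowledgeability $\lambda>0$. It knows $\tilde Q=Q^*+\xi$, where $Q^*$ is the optimal action-value function and $\xi$ has independent $\mathcal N(0,\lambda^{-2})$ entries. It follows the policy
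$$\pi_E(a\mid s)\propto\exp(\beta\tilde Q(s,a)).$$
The dataset consists of $N\ge1$ trajectories of $\pi_E$, including rewards.

Let $\mathfrak{BR}^*_T$ be the supremum, over priors on $M$, of the smallest Bayesian regret achievable against the optimal policy.

**Theorem 6.1.** Let
$$\mathcal R=\min\Big\{\psi_{SA}(T),\ \ \frac T\beta+\frac T\lambda+\psi_{SA}\Big(\frac{TS}N\Big)\Big\}.$$
Then $\mathfrak{BR}_T^*\le CH^3L\log(eN)\,\mathcal R$, and iOM with a suitable target attains this bound. If $S\ge2$ and $H\ge1+20\log(2N)$, then $\mathfrak{BR}^*_T\ge c\,\mathcal R$.

The proof is in Appendix G. It assumes no action gap and no minimum visitation probability, both of which Hao et al. (2023b) require.

With a nearly perfect expert, $N\ge S$ demonstrations act like dividing the number of episodes by $N/S$. Once the horizon exceeds a multiple of $\log N$, more data cannot make up for low competence. If $\min\{\beta,\lambda\}\le\sqrt{T/(SA)}$, the worst-case regret remains at least $c\,\psi_{SA}(T)$.

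## 7 Conclusions and Future Work

The regret that offline data can guarantee in an unknown MDP is determined by how well the data predict one more optimal trajectory. This holds for every predictive distribution, up to a factor of order $H^2L$.

Three questions remain open. We have not found the exact dependence on $H$ for each $q$. Our algorithms need exact posterior inference or minimax duality, so an efficient version of Theorem 5.1 would be useful. Finally, $\Psi_T$ does not capture generalization between pairs. By Theorem 4.7, a bound that does so must use more about the prior than $q$.

## A Proof of Lemma 4.2

**One episode.** For $a,b\ge0$ we have $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Since $\mathbb E_t\mu_{t+1}=\mu_t$,
$$I_t\ge\mathbb E_t\sum_w\Big(\sqrt{\mu_{t+1}(w)}-\sqrt{\mu_t(w)}\Big)^2\ge0 .\tag{4}$$
Assume $p_tf_t>0$, and let $\alpha,\alpha'$ be the two conditional laws that define $\delta_t$. By the tower property,
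$$J_t(y,y')=\mathbb E_t\Big[\mathbf 1\{F_t,Y_t=y'\}\sum_{w:\,\phi_t(w)=y}\mu_{t+1}(w)\Big].$$
Replacing $\mu_{t+1}$ by $\mu_t$ on the right gives $J'(y,y'):=p_tf_t\,\alpha(y)\alpha'(y')$.

Restrict the expectation in (4) to $F_t$ and group its terms by $(\phi_t(w),Y_t)$. The reverse triangle inequality in $L^2$, applied within each group, gives
$$I_t\ge\big\|\sqrt{J_t}-\sqrt{J'}\big\|_F^2,$$
where square roots are entrywise. The matrix $\sqrt{J_t}$ is symmetric. The Frobenius distance from any matrix to the symmetric matrices is the norm of its antisymmetric part. Therefore
$$I_t\ge\tfrac14\big\|\sqrt{J'}-\sqrt{J'}^{\top}\big\|_F^2=\tfrac12p_tf_t\Big(1-\Big(\sum_y\sqrt{\alpha(y)\alpha'(y)}\Big)^2\Big).$$
This is (2).

**Summing over episodes.** Let $\Phi_t=\sum_w\mu_t(w)\log(1/\mu_t(w))$. Then
$$I_t=\Phi_t-\mathbb E_t\Phi_{t+1},\qquad 0\le\Phi_t\le p_t\log(e|\mathcal W|/p_t).$$
The last expression is increasing in $p_t\in[0,1]$.

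For $0\le j<\lceil\log_2n\rceil$, let $\tau_j$ be the first time at which $p_t\le2^{-j}$. Telescoping from this stopping time gives
$$\mathbb E\sum_{t=\tau_j}^TI_t\le\mathbb E\big[\Phi_{\tau_j}\mathbf 1\{\tau_j\le T\}\big]\le2^{-j}\log(e|\mathcal W|n).$$
If $2^{-j-1}<p_t\le2^{-j}$, then $t\ge\tau_j$, and (2) gives $f_t\delta_t^2\le2^{j+2}I_t$. So each such range of $p_t$ contributes at most $4\log(e|\mathcal W|n)$ to (3). These ranges cover $(1/n,1]$. ∎

## B Proof of Lemma 4.4

Condition on $\mathcal D_t$ and drop the index $t$ from $q_t,d_t,m_t,\pi_t$.

**An identity for any potential.** Let $g$ be a deterministic function on states that vanishes at the terminal state. For a segment $w=((r_1,s_1),\dots,(r_k,s_k))$, put $G(w)=\sum_i(r_i+g(s_i))$. For $x=(s,a)$, define
$$\begin{aligned}Q_M(x)&=\mathbb E_{w\sim K_M(x)}G(w),\\ U_M(s)&=g(s)+\mathbf 1\{s\text{ settled}\}\,Q_M(x^0),\\ B_M(x)&=Q_M(x)-\mathbf 1\{s\text{ settled}\}\,Q_M(x^0),\end{aligned}$$
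with $U_M=0$ at the terminal state.

Splitting off the first outcome of a segment shows that $Q_M(x)=\mathbb E_{(r,s')\sim P_M(x)}[r+U_M(s')]$. Telescoping $U_M$ along a trajectory of any policy $\pi'$ then gives
$$V_M(\pi')=u_M+\sum_{x=(s,a)}\rho^{\pi'}_M(x)\big(B_M(x)-g(s)\big),\tag{5}$$
where $u_M$ is the mean of $U_M$ under the initial distribution. With the convention $0/0=0$, let
$$B^*(x)=\frac{\mathbb E_t[\rho_M^{\pi^*}(x)B_M(x)]}{q(x)},\qquad \tilde B(x)=\frac{\mathbb E_t[\rho^\pi_M(x)B_M(x)]}{d(x)}.$$
Set $\hat B(x)=B^*(x)$ if $q(s)\ge d(s)$, and $\hat B(x)=\tilde B(x)$ otherwise. Both occupancies factor through the same policy: $q(x)=q(s)\pi(a\mid s)$ and $d(x)=d(s)\pi(a\mid s)$. Hence
$$q(x)B^*(x)-d(x)\tilde B(x)=m(x)\big(B^*(x)-\tilde B(x)\big)+\big(q(s)-d(s)\big)\pi(a\mid s)\hat B(x).\tag{6}$$

**Choice of potential.** On layer $h$, $\hat B$ depends only on the values of $g$ on later layers. So backward induction defines
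$$g(s)=\sum_a\pi(a\mid s)\hat B(s,a).$$
Subtract (5) for $\pi$ from (5) for $\pi^*$, take expectations and use (6). The terms in $q(s)-d(s)$ cancel, leaving
$$\mathbb E_t[V_M(\pi^*)-V_M(\pi)]=\sum_xm(x)\big(B^*(x)-\tilde B(x)\big).\tag{7}$$

**The potential stays bounded.** Let $b_{H+1}=0$ and $b_h=1+(1+1/H)b_{h+1}$. Then $b_h\le(e-1)H\le2H$. We show by backward induction that $|G|\le b_h$ on segments from layer $h$. This is clear for $h=H$. For $h<H$, let $(r,s')$ be the first outcome.

- If $s'$ is contested, the segment ends there. Since $|g(s')|\le b_{h+1}$, we get $|G|\le1+b_{h+1}$.
- If $s'$ is settled, $B_M$ vanishes at its default action and is bounded in absolute value by $2b_{h+1}$ at the others. Those have total probability at most $1/(2H)$, so $|g(s')|\le b_{h+1}/H$. The rest of the segment is a segment from layer $h+1$, so $|G|\le b_h$.

**Conclusion.** Since $|G|\le2H$, its means under two laws differ by at most $4H$ times their distance $\delta$. At a contested state, the term of (7) is thus at most $4Hm(x)\delta_t(x,x)$.

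At a settled state, the default action contributes zero. For any other action with $m(x)>0$,
$$\frac{\rho^\pi_M(x)}{d(x)}=\frac{\rho^\pi_M(s)}{d(s)}=\frac{\rho^\pi_M(x^0)}{d(x^0)}.$$
So the two parts $Q_M(x)$ and $Q_M(x^0)$ of $B_M(x)$ contribute at most $4Hm(x)\delta_t(x,x)$ and $4Hm(x)\delta_t(x,x^0)$. ∎

## C Proof of Theorem 4.6

Condition on $\mathcal D_0$, so that $q$ and $\pi_0$ are fixed. In each episode, declare settled *every* state with $\pi_t(\pi_0(s)\mid s)\ge1-\frac1{2H}$.

Fix $x=(s,a)$ in layer $h$ and $x'\in\{x,x^0\}$. Let $w_t=m_t(x)$ if the term $\delta_t(x,x')$ appears in Lemma 4.4 in episode $t$, and let $w_t=0$ otherwise. Then
$$w_t\le q_t(x),\qquad w_t\le d_t(x').\tag{8}$$
When $x'\ne x$, the second inequality holds because the term appears only if $s$ is settled, and then $d_t(x)\le d_t(x^0)$.

**Setting up the exchange.** Given $(M,\pi^*)$, draw two objects, independently of each other and of the interaction:

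- an event $\mathcal E$ of probability $\rho^{\pi^*}_M(x)$;
- the sequence $W$ of outcomes obtained by playing $x'$ and then following $\pi_0$ to the end of the episode.

Then $|\mathcal W|\le(2S)^H$. Let $\phi_t$ cut $W$ at its first arrival at a state that is contested in episode $t$.

Realize the agent's randomization by independent uniform variables $\upsilon_{t,j}\in[0,1]$. At step $j$, in state $s'$, the agent takes the default exactly when $\upsilon_{t,j}>1-\pi_t(\pi_0(s')\mid s')$. Let $\mathcal F_t$ be generated by $\mathcal D_t$ and the variables $\upsilon$ of earlier episodes. Given $\mathcal D_t$, these variables are independent of $(M,\pi^*,\mathcal E,W)$, so they do not change the posterior.

Let $F_t$ be the event that the agent visits $x'$ in episode $t$ and that $\upsilon_{t,j}>\frac1{2H}$ for all $j>h$. On $F_t$, the agent takes the default at every later settled state. It therefore observes a complete segment $Y_t$ from $x'$. With $\gamma=(1-\frac1{2H})^{H-h}\ge\frac12$,
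$$J_t(y,y')=\gamma\,\mathbb E_t\big[\rho^{\pi^*}_M(x)\,\rho^{\pi_t}_M(x')\,K_M(x')(y)\,K_M(x')(y')\big].$$
This is symmetric. So Lemma 4.2 applies, with $p_t=q_t(x)$, $f_t=\gamma d_t(x')$ and $\delta_t=\delta_t(x,x')$.

**Bounding one term.** Take $n=T$. By (8), the episodes with $q_t(x)\le1/T$ have total weight at most 1, and $w_t\le2f_t$ in all episodes. So (3) gives
$$\mathbb E\sum_tw_t\delta_t^2\le\kappa:=1+8\lceil\log_2T\rceil\log\big(e(2S)^HT\big)\le CHL^2.$$
Put $z=\mathbb E\sum_tw_t$. Using $\delta_t\le1$ and Cauchy–Schwarz,
$$\mathbb E\sum_tw_t\delta_t\le\min\{z,\sqrt{\kappa z}\}.\tag{9}$$

**Summing the terms.** If $x\ne x^0$, then $z\le Tq(x)$, because $q_t(x)$ is a martingale. So (9) is at most $\sqrt\kappa\,\psi(Tq(x))$ for each of the two choices of $x'$.

If $x=x^0$, then $w_t=0$ unless $s$ is contested. In that case (1) gives $q_t(s)\le2H\sum_{a\ne\pi_0(s)}q_t(s,a)$. Thus $z\le2HT\sum_{a\ne\pi_0(s)}q(s,a)$. Since $\psi$ is subadditive, (9) is at most
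$$\big(2H+\sqrt{2H\kappa}\big)\sum_{a\ne\pi_0(s)}\psi(Tq(s,a)).$$

By Lemma 4.4, the regret given $\mathcal D_0$ is therefore at most
$$4H\big(2\sqrt\kappa+2H+\sqrt{2H\kappa}\big)\Psi_T(q)\le CH^2L\,\Psi_T(q).$$
Averaging over $\mathcal D_0$ completes the proof. ∎

## D Proof of Theorem 4.7

**The prior.** At each step, the state is $s$ with probability $q(s)$, independently of the past. Independently for each $s$, draw $\pi^*(s)$ from $p_a=q(s,a)/q(s)$, choosing it arbitrarily if $q(s)=0$. Number the actions at $s$ so that $p_1\ge p_2\ge\cdots$, and put
$$n=Tq(s),\qquad v_a=np_a,\qquad\Delta_a=\tfrac14\min\{1,v_a^{-1/2}\}.$$
The mean rewards are as follows.

- An even action $a$ has mean $\frac12+\Delta_a$ if $a=\pi^*(s)$, and $\frac12-\Delta_a$ otherwise.
- An odd action has mean $\frac12$ if it equals $\pi^*(s)$, and $\frac12-\zeta$ otherwise.

For small $\zeta>0$, the policy $\pi^*$ is uniquely optimal and has predictive occupancy $q$. Regret is continuous in $\zeta$, uniformly over algorithms. It therefore suffices to prove the bound $\Psi_T(q)/64$ at $\zeta=0$.

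**Regret at one state.** Actions do not affect transitions, so regret is a sum over states. Fix $s$. Let $\mathbb P_0$ denote conditioning on $\pi^*(s)$ being odd, an event of probability at least $1/2$. For even $a$ with $v_a>0$, let $\mathbb P_a$ denote conditioning on $\pi^*(s)=a$. Let $T_a$ count the plays of $(s,a)$. The regret at $s$ is at least
$$\sum_{a\text{ even}}\Delta_a\Big(\tfrac12\mathbb E_0T_a+p_a(n-\mathbb E_aT_a)\Big).$$
We show that each bracket is at least $v_a/8$. This is clear if $\mathbb E_0T_a\ge v_a/4$.

Otherwise, use the chain rule and $\mathrm{kl}(\frac12-\Delta,\frac12+\Delta)\le16\Delta^2$, valid for $\Delta\le\frac14$. The laws of the history satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\Delta_a^2v_a\le\frac14$. By Pinsker's inequality their total variation distance is at most $3/8$.

The probability of playing $(s,a)$ in an episode is $q(s)$ times the mean of a $[0,1]$-valued function of the preceding history. Hence
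$$\mathbb E_aT_a\le\mathbb E_0T_a+n\,\mathrm{TV}(\mathbb P_0,\mathbb P_a).\tag{10}$$
Since $v_a\le n/2$, the right side is at most $n/8+3n/8=n/2$. The bracket is then at least $v_a/2$.

Each even action thus contributes at least $\Delta_av_a/8=\psi(v_a)/32$. By the ordering, the even actions carry at least half of $\sum_{a\ge2}\psi(v_a)$. Summing over states gives $\Psi_T(q)/64$. ∎

## E Proof of Theorem 4.8

Condition on $\mathcal D_0$ and fix an episode $t$. Define the outcome kernels
$$P^*(x)=\frac{\mathbb E_t[\rho^{\pi^*}_M(x)P_M(x)]}{q_t(x)},\qquad\tilde P(x)=\frac{\mathbb E_t[\rho^{\pi_t}_M(x)P_M(x)]}{d_t(x)},$$
choosing them arbitrarily where a denominator vanishes. Run $\pi_t$ from the posterior mean initial distribution under each kernel. By induction over layers, the two Markov chains have occupancies $q_t$ and $d_t$. Their expected returns are therefore $\mathbb E_tV_M(\pi^*)$ and $\mathbb E_tV_M(\pi_t)$. The regret in episode $t$ is at most $H$ times the total variation distance between the chains.

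Let $n=HSAT$ and $\mathcal G_t=\{x\in\mathcal U:q_t(x)>1/n\}$. Consider the hybrid chain that uses $P^*$ on $\mathcal G_t$ and $\tilde P$ elsewhere. By coupling, its distance from the $P^*$ chain is at most
$$q_t(\mathcal X\setminus\mathcal G_t)\le q_t(\mathcal X\setminus\mathcal U)+|\mathcal U|/n.$$

We claim that its distance from the $\tilde P$ chain is at most $4\sqrt{\sigma_t}$, where
$$\sigma_t=\sum_{x\in\mathcal G_t}d_t(x)\,\delta\big(P^*(x),\tilde P(x)\big)^2.$$
This is a form of the known subadditivity of Hellinger distance (see Foster et al., 2021). We include a proof.

Take expectations under the $\tilde P$ chain. Let $Z_h$ be the square root of the likelihood ratio of the hybrid chain after $h$ outcomes, so $Z_0=1$. Let $\tau$ be the first $h$ with $Z_h>2$, or $H$ if there is none. At a pair $x\in\mathcal G_t$, the conditional mean of $Z_h$ is at least $Z_{h-1}(1-\delta(P^*(x),\tilde P(x))^2)$. At other pairs it equals $Z_{h-1}$. Hence $1-\mathbb EZ_\tau\le2\sigma_t$. Since $\mathbb EZ_\tau^2\le1$, we obtain $\mathbb E(1-Z_\tau)^2\le4\sigma_t$.

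Whether or not the level 2 is exceeded, $(1-Z_H^2)_+\le2|1-Z_\tau|$. The total variation distance equals $\mathbb E(1-Z_H^2)_+$, so the claim follows.

Finally, apply (3) to each $x\in\mathcal U$. Take $\mathcal E$ as in Appendix C, $W$ a single outcome from $P_M(x)$, $F_t$ the event that the agent visits $x$, and $Y_t$ its outcome there. This gives $\mathbb E\sum_t\sigma_t\le C|\mathcal U|L^2$. By Cauchy–Schwarz, the regret given $\mathcal D_0$ is at most
$$CHL\sqrt{T|\mathcal U|}+HT\,q(\mathcal X\setminus\mathcal U)+HT|\mathcal U|/n .$$
The last term is at most $H\sqrt{|\mathcal U|}$. Averaging over $\mathcal D_0$ and using Jensen's inequality completes the proof. ∎

## F Proof of Theorem 5.1

The function $\psi$ is nondecreasing and $\psi(z)/z$ is nonincreasing. So for all $y,z\ge0$,
$$\psi(z)\le\psi(y)+\frac{z}{\max\{1,\sqrt y\}}.\tag{11}$$
There are finitely many deterministic algorithms for $T$ episodes. For each $(M,\pi)$, form the vector indexed by these algorithms whose entries are the regret minus the claimed bound.

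A convex combination of these vectors corresponds to a finitely supported prior on $(M,\pi)$. For this prior, $\Psi_T(q)$ is at most the sum of $\psi(Tq(x))$ over the pairs that differ from the given $\pi_0$. By Theorem 4.6 and (11), the regret of iOM is at most the prior mean of the claimed bound. Since iOM is a mixture of deterministic algorithms, some coordinate of the combination is nonpositive.

The convex hull of the vectors is therefore disjoint from the open positive orthant. A separating hyperplane gives a probability distribution over deterministic algorithms whose inner product with every vector is nonpositive. This randomized algorithm satisfies the theorem. ∎

## G Proof of Theorem 6.1

### G.1 Upper bound

With the optimal policy as target, Theorem 4.8 and the trivial bound $HT$ give regret at most $CH^{3/2}L\,\psi_{SA}(T)$.

For the other branch we use a target that is slightly suboptimal but easier to predict, in the spirit of Russo and Van Roy (2022). The missing-mass argument follows Rajaraman et al. (2020).

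Given $(M,\tilde Q)$, attach to each state an independent sequence of draws from $\pi_E(\cdot\mid s)$. Generate the demonstrations by using the $k$th draw at the $k$th visit. Let $\pi^\dagger(s)$ be the first draw, and run iOM with target $\pi^\dagger$. A trajectory visits each state at most once, so
$$\mathbb E\big[\rho_M^{\pi^\dagger}\mid M,\tilde Q\big]=\rho_M^{\pi_E}.\tag{12}$$

**The target is nearly optimal.** A softmax average of $\tilde Q(s,\cdot)$ is within $(\log A)/\beta$ of its maximum. If $a^*$ is optimal at $s$, it follows that
$$Q^*(s,a^*)-\sum_a\pi_E(a\mid s)Q^*(s,a)\le\frac{\log A}\beta+\max_a\xi(s,a)-\xi(s,a^*).$$
Given $M$, the probability $\rho^{\pi_E}_M(s)$ depends only on the noise in earlier layers, so it is independent of $\xi(s,\cdot)$. The performance difference identity and (12) give
$$\mathbb E\Big[\max_\pi V_M(\pi)-V_M(\pi^\dagger)\Big]\le H\Big(\frac{\log A}\beta+\frac{\sqrt{2\log A}}\lambda\Big).\tag{13}$$

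**The target is predictable.** The data reveal $\pi^\dagger$ at every demonstrated state. By (12), the quantity $\varepsilon$ of Remark 2.2 satisfies
$$\begin{aligned}\mathbb E\varepsilon&\le\sum_s\mathbb E\big[\rho^{\pi^\dagger}_M(s)\mathbf 1\{s\text{ not demonstrated}\}\big]\\&\le\sum_s\mathbb E\min\big\{\rho^{\pi_E}_M(s),\ e^{-N\rho_M^{\pi_E}(s)}\big\}\le\frac{HS\log(eN)}N.\end{aligned}$$
By concavity, $\mathbb E\Psi_T(q)\le H\log(eN)\,\psi_{SA}(TS/N)$. Apply Theorem 4.6 and add $T$ times (13).

### G.2 Lower bound

We use two constructions. In both, rewards occur only in the last layer, which has one *dead* state and $S-1$ *bandit* states. All actions there have mean $\frac12$, except for one good action at each bandit state, which has mean $\frac12+\Delta$ with $\Delta\le\frac14$. The good actions are independent and uniform. The values $Q^*$ in earlier layers do not depend on them.

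**A bandit bound.** We use the argument of Auer et al. (2002). Suppose a bandit state $s$ is offered with probability $p$ in each episode, independently of the past. Suppose the agent loses $\Delta$ whenever $s$ is offered and it does not play the good action there. Suppose finally that, given the offline data, this action is uniform and independent of the other good actions.

Let $n=Tp$ and assume $n\Delta^2\le A/32$. Let $\mathbb P_0$ be the law of the online history when $s$ has no good action. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\Delta^2\mathbb E_0T_a$ and $\sum_a\mathbb E_0T_a\le n$. By (10), Pinsker's inequality and Jensen's inequality,
$$\frac1A\sum_a\mathbb E_aT_a\le\frac nA+n\sqrt{\frac{2n\Delta^2}A}\le\frac{3n}4.$$
So the regret attributable to $s$ is at least $n\Delta/4$.

**Too few demonstrations.** Whatever the actions, let the last state be each bandit state with probability $1/(N+S)$, and the dead state otherwise. A given bandit state is absent from the demonstrations with probability at least $1/e$. In that case the data say nothing about its good action.

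Take $n=T/(N+S)$ and $\Delta=\min\{\frac14,\sqrt{A/(32n)}\}$. Summing the bandit bound over states gives
$$\mathfrak{BR}_T^*\ge\frac{(S-1)n\Delta}{4e}\ge c\min\{\psi_{SA}(T),\ \psi_{SA}(TS/N)\}.\tag{14}$$

**Too little competence.** Give each earlier layer a live state and a dead state, and start at the live state. At a live state, action 1 leads to the next live state and every other action leads to the next dead state. Dead states lead to dead states. From the last live state, action 1 leads to a uniform bandit state. Take
$$\Delta=\min\Big\{\frac14,\ \frac1\beta+\frac1\lambda,\ \sqrt{\frac{(S-1)A}{32T}}\Big\}.$$

At each live state, $Q^*(s,1)-Q^*(s,2)=\Delta$. With probability at least $1/5$, the noise satisfies $\xi(s,1)-\xi(s,2)\le-1/\lambda$. The expert then plays action 1 with probability at most $e/(1+e)\le3/4$. The noise is independent across layers, so one demonstration reaches a bandit state with probability at most $(19/20)^{H-1}\le1/(2N)$.

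Hence, with probability at least $1/2$, no demonstration reaches a bandit state. The data then say nothing about the good actions. Draw the bandit state of each online episode in advance and regard it as offered. The agent loses $\Delta$ unless it reaches that state and plays its good action. The bandit bound gives
$$\mathfrak{BR}^*_T\ge\frac{T\Delta}8\ge c\min\Big\{\psi_{SA}(T),\ \frac T\beta+\frac T\lambda\Big\}.\tag{15}$$

The quantity $\mathcal R$ is at most the sum of the two minima in (14) and (15), which proves the lower bound. ∎
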